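# POWER-LOGARITHMIC RATES FOR BAYES AND QUASI-BAYES ESTIMATORS IN SINGULAR AND MISSPECIFIED ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling with an estimated rate presupposes a limit law at a rate of the form $n^{\beta_1}(\log n)^{\beta_2}$. We prove that Bayes and quasi-Bayes estimators have this property without any condition on identification, rank or correct specification. We assume a random sample, an analytic criterion built from moment functions with a square-integrable envelope, and an analytic prior on a compact set defined by analytic inequalities. The posterior mean of any analytic function then has a nonzero limit law at such a rate, with $\beta_1$ rational and $\beta_2$ an integer, unless its error vanishes faster than every power of $n$. Under the same assumptions, we extend Watanabe's expansion of the marginal likelihood to arbitrary misspecification, where its exponents can be random. For identified parameters, a modified subsampling procedure gives asymptotically valid intervals, provided that the limiting probability of a superpolynomially small error is below the confidence level.

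## 1. Introduction

Subsampling shrinks the errors observed on small subsamples to the scale of the full sample, and for this it needs the convergence rate (Politis and Romano, 1994). Bertail, Politis and Romano (1999) showed that a polynomial rate can be learned from the subsamples themselves. Dong, Otsu and Taylor (2024) took up the case of an estimator $T_n$ of $\theta$ with

$$n^{\beta_1}(\log n)^{\beta_2}(T_n-\theta)\xrightarrow{d}L,\tag{1}$$

where neither exponent is known. However, (1) is itself an assumption. The usual way to check it is to derive the rate, which is the step that these methods are meant to avoid. One would like to know when (1) holds automatically.

This paper answers the question for Bayes estimators, and for the quasi-Bayes estimators of Chernozhukov and Hong (2003), in analytic models with a compact parameter set $\Theta\subset\mathbb R^d$. Given a sample $\{X_l\}_{l=1}^n$, a vector of moment functions $m$ and a prior density $\pi$, let

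$$Q_n(\vartheta)=\Phi(\vartheta,\bar m_n(\vartheta)),\qquad \bar m_n(\vartheta)=\frac1n\sum_{l=1}^n m(X_l,\vartheta),$$

$$Z_n=\int_\Theta e^{-nQ_n}\pi\,d\vartheta,\qquad T_n=\Psi\left(\frac1{Z_n}\int_\Theta\psi\, e^{-nQ_n}\pi\,d\vartheta\right).\tag{2}$$

When $\Psi$ is the identity, $T_n$ is the posterior mean of $\psi(\vartheta)$. We show that, unless its error vanishes faster than every power of $n$, $T_n$ satisfies (1) with $P(L\neq0)>0$. The population criterion may attain its minimum on a singular set of any dimension, this set may meet the boundary, and the model may be false.

The logarithm in (1) arises from the integration in (2), and Section 3 shows that it cannot be dropped. That section also shows that different quantiles of $T_n-\theta$ can shrink at different rates. We therefore modify the subsampling procedure to estimate a rate for each quantile.

Our results are pointwise in the population. They do not cover the deconvolution and special regressor examples of Dong, Otsu and Taylor (2024). The rest of this section describes settings that are covered, and what was known about them.

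**1.1. Singular and misspecified likelihoods.** Let $m$ be minus the log density and $\Phi(\vartheta,m)=m$, so that $Z_n$ is the marginal likelihood. Examples include regression by tanh networks with bounded covariates, binomial mixtures with success probabilities bounded away from zero and one, and Gaussian factor models with idiosyncratic variances bounded away from zero.

Kleijn and van der Vaart (2012) treat misspecification in regular models. For singular models, the closest work to ours is that of Watanabe (2009, 2018). Using resolution of singularities, he proves

$$-\log Z_n=nQ_n(\vartheta_0)+\lambda\log n-(\mathsf m-1)\log\log n+O_p(1),\tag{3}$$

where $\vartheta_0$ is a population minimizer and $\lambda,\mathsf m$ are constants. He assumes that the log likelihood ratio $f=m(X,\vartheta)-m(X,\vartheta_0)$ satisfies $E[f^2]\le \text{const}\cdot E[f]$. This condition involves the unknown population and can fail when the model is false. Watanabe (2010) gives an example in which the usual asymptotics break down, and Nagayasu and Watanabe (2022) extend the theory to cases with several best approximating distributions. A condition of this kind is retained in the recent economic application of Jin (2026). Theorem 1 gives the form that (3) takes when no such condition is imposed.

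The variance condition makes it sufficient to resolve the singularities of the population criterion. Without it, sampling noise can move the posterior away from those singularities, and one has to resolve a random function. Logarithms are known to arise from integration in finite-dimensional subanalytic families (Comte, Lion and Rolin, 2000), but our family is indexed by an infinite-dimensional empirical process. The main step of our proof reduces it to finitely many nonrandom functions of finitely many variables.

**1.2. Quasi-Bayes GMM.** Let $Q_n=\bar m_n'W\bar m_n/2$ for a fixed matrix $W$. Continuous updating is also covered, by appending the products of the moment functions to $m$, if their second moment matrix is nonsingular on $\Theta$.

Chernozhukov and Hong (2003) assume point identification and a nondegenerate quadratic expansion. Chen, Christensen and Tamer (2018) allow partial identification and use a quadratic expansion in a reduced-form parameter. For extremum estimators, rates below $\sqrt n$ under particular rank failures are derived by Rotnitzky, Cox, Bottai and Robins (2000) and Dovonon and Hall (2018). Our results need neither an expansion of a given order nor a solution to the moment conditions.

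**1.3. Other examples.** Posterior variances and covariances have the form (2) with a polynomial $\Psi$. Predictive loss is covered as well. In the setting of Section 1.1, suppose that $m$ is bounded over the sample space and a complex neighborhood of $\Theta$. Take $\psi(\vartheta)=e^{-m(\cdot,\vartheta)}\in L^\infty(P)$ and $\Psi(f)=-\int\log f\,dP$. Then $T_n$ is the out-of-sample log loss of the Bayes predictive density, and Theorem 2 applies to it under any misspecification.

## 2. Main result

We work under the following conditions.

**Assumption.**

- **(i):** *$\{X_l\}_{l=1}^n$ are independent draws from $P$.*
- **(ii):** *For an open set $U\subset\mathbb C^d$ and finitely many real analytic functions $\pi_j$, we have $\Theta=\{\vartheta\in U\cap\mathbb R^d:\pi_j(\vartheta)\ge0\text{ for all }j\}$. This set is nonempty, compact and the closure of its interior. The density $\pi$ is analytic near $\Theta$ and positive almost everywhere on $\Theta$.*
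- **(iii):** *$m$ is measurable in its first argument. In its second, it is holomorphic on $U$ and real at real points. Also $E[\sup_{\vartheta\in U}|m(X,\vartheta)|^2]<\infty$. With $\mu(\vartheta)=E[m(X,\vartheta)]$, the function $\Phi$ is real analytic near $\{(\vartheta,\mu(\vartheta)):\vartheta\in\Theta\}$.*
- **(iv):** *$\psi$ is analytic near $\Theta$ with values in a real Banach space. $\Psi$ is real-valued and analytic near the closed convex hull of $\psi(\Theta)$.*

These assumptions concern only sampling, compactness, smoothness and moments. They place no restriction on the set $\Theta_0$ of minimizers of $Q_0(\vartheta)=\Phi(\vartheta,\mu(\vartheta))$. The quantities in (2) are well defined with probability approaching one, and may be set to one otherwise.

We begin with the marginal likelihood.

**Theorem 1.** *Under Assumptions (i)-(iii), there are a finite set $\mathcal F\subset(\mathbb Q\cap[0,\infty))\times\{0,\dots,d\}$ and random variables $(\Lambda_n,M_n)\in\mathcal F$ and $R_n\in\mathbb R$ such that*

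$$-\log Z_n=n\min_\Theta Q_n+\Lambda_n\log n-M_n\log\log n+R_n,$$

*and $(\Lambda_n,M_n,R_n)$ converges in distribution.*

Thus (3) survives arbitrary misspecification with two changes: the centering is at the sample minimum, and the exponents are random. Section 3 shows that both changes are needed, even when the best approximating distribution is unique.

For $\beta=(\beta_1,\beta_2)$, write $\tau_n(\beta)=n^{\beta_1}(\log n)^{\beta_2}$. For a positive integer $q$, let

$$\mathcal R_q=\{(i/q,j): i,j\in\mathbb Z,\ i\ge0,\ j\ge-di\}.$$

The lexicographic order is a well-ordering of $\mathcal R_q$, in which larger elements give faster rates. We adjoin a largest element $\infty$ and use the discrete topology.

**Theorem 2.** *Under Assumptions (i)-(iv), there is an integer $q$ such that the following statements hold for every $\theta\in\mathbb R$.*

*(a) There are random variables $B_n\in\mathcal R_q\cup\{\infty\}$ and $C_n\in\mathbb R$ with $(B_n,C_n)\xrightarrow{d}(B,C)$ and $P(C=0)=0$, such that*

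$$T_n-\theta=C_n/\tau_n(B_n)\quad\text{on }\{B_n\ne\infty\},$$

*and $n^\nu(T_n-\theta)\mathbb I\{B_n=\infty\}\xrightarrow{p}0$ for every $\nu$.*

*(b) Either $n^\nu(T_n-\theta)\xrightarrow{p}0$ for every $\nu$, or (1) holds for some $(\beta_1,\beta_2)\in\mathcal R_q$ with $P(L\ne0)>0$.*

*(c) Suppose that $\theta$ is identified, in the sense that $\psi$ equals a constant $\psi_0$ on $\Theta_0$ and $\theta=\Psi(\psi_0)$. Then $T_n-\theta=O_p(n^{-\delta})$ for some $\delta>0$.*

Part (b) supplies the rate assumption of Dong, Otsu and Taylor (2024). Part (a) shows that the rate in (1) is the slowest of possibly several, and that the faster ones give $L$ an atom at zero. The first alternative in (b) cannot be excluded. For instance, if $\Theta$, $Q_n$ and $\pi$ are symmetric about zero, the posterior mean of $\vartheta$ is identically zero.

We now turn to inference. Subsample statistics are centered at $T_n$, so the slowest rate at size $n$ must dominate every finite rate at the subsample size. This leads us to the sizes

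$$b_i=\lfloor\exp((\log n)^{\gamma_i})\rfloor,\qquad 0<\gamma_1<\gamma_2<1,$$

of the form that Dong, Otsu and Taylor (2024) use for their logarithmic exponent. Extrapolating from such small sizes would magnify any error in $\beta_1$. Since the exponents are rational, rounding removes this error. Nagy, Wendler and Jentsch (2026) also round an estimated exponent, in a problem where it is known to be $1/2$ or $1$.

For $\alpha\in(0,1)$, let $r_n(\alpha)$ be the $(1-\alpha)$-quantile of $|T_n-\theta|$. Let $\tilde r_b(\alpha)$ be the empirical $(1-\alpha)$-quantile of $|T_{b,s}-T_n|$, where $T_{b,s}$ runs over the values of the estimator on all subsamples of size $b$. Put $y=\log\{\tilde r_{b_1}(\alpha)/\tilde r_{b_2}(\alpha)\}$. Let $\hat\beta_1$ be the fraction with denominator at most $\sqrt{\log b_2}$ that is nearest to $y/\log(b_2/b_1)$. Let $\hat\beta_2$ be the integer nearest to

$$\frac{y-\hat\beta_1\log(b_2/b_1)}{\log(\log b_2/\log b_1)}.$$

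Define

$$\hat r_n(\alpha)=\tilde r_{b_2}(\alpha)\,\tau_{b_2}(\hat\beta)/\tau_n(\hat\beta),$$

with $\hat r_n(\alpha)=0$ if either subsample quantile vanishes. Finally, we restore monotonicity in $\alpha$ by rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010):

$$r_n^*(\alpha)=\inf\{x\ge0:\mathrm{Leb}\{a\in(0,1):\hat r_n(a)>x\}\le\alpha\}.$$

**Theorem 3.** *Suppose that Assumptions (i)-(iv) hold and that $\theta$ is identified as in Theorem 2(c). Let $p_\infty=P(B=\infty)$.*

*(a) For all but countably many $\alpha\in(0,1-p_\infty)$, we have $\hat r_n(\alpha)/r_n(\alpha)\xrightarrow{p}1$.*

*(b) For every $\alpha\in(0,1-p_\infty)$ and $\epsilon>0$,*

$$\liminf_{n\to\infty}P\{|T_n-\theta|\le(1+\epsilon)r_n^*(\alpha)\}\ge1-\alpha.$$

*(c) If $p_\infty=0$ and $C$ has no atoms, then $P\{|T_n-\theta|\le r_n^*(\alpha)\}\to1-\alpha$ for every $\alpha\in(0,1)$.*

The procedure uses no knowledge of $q$ or $\Theta_0$. The factor $1+\epsilon$ in (b) allows for a leading term that is a deterministic bias.

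## 3. Illustration

The following example can be computed directly, so we give its asymptotics in place of a simulation. As in the example of Watanabe (2010), the population mean lies at a center of curvature of a normal location model.

Let $X=(X^{(1)},X^{(2)})$ have mean $(0,1/2)$ and identity covariance. We fit $N((\eta,\eta^2),I_2)$, where $\eta=\vartheta_1\vartheta_2$ and the prior is uniform on $\Theta=[0,1]^2$. Put $W_n=\sqrt n\bar X^{(1)}$ and $W_n'=\sqrt n(\bar X^{(2)}-1/2)$. Omitting terms free of $\vartheta$,

$$Q_n=\eta^4/2-n^{-1/2}(W_n\eta+W_n'\eta^2).$$

Hence $\Theta_0=\{\eta=0\}$, and the best approximating distribution is unique. The log likelihood ratio has mean $\eta^4/2$ and variance of order $\eta^2$, so the condition behind (3) fails.

Take $\psi=\vartheta_1^2\vartheta_2$, which is identified with $\theta=0$. The prior density of $(\eta,\vartheta_1)$ is $1/\vartheta_1$ on $0<\eta<\vartheta_1<1$. Therefore

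$$Z_n=\int_0^1\log(1/\eta)e^{-nQ_n}d\eta,\qquad T_n=\frac1{Z_n}\int_0^1\eta(1-\eta)e^{-nQ_n}d\eta.$$

Consider sequences with $W_n\to W\neq0$ and $W_n'$ bounded. If $W>0$, the substitution $z=n^{1/6}\eta$ gives

$$nQ_n=n^{1/3}(z^4/2-W_nz-n^{-1/6}W_n'z^2),$$

and Laplace's method applies at a minimizer tending to $(W/2)^{1/3}$. If $W<0$, the substitution $z=\sqrt n\eta$ gives $nQ_n\to|W|z$. Eventually $nQ_n\ge|W|z/2$ on the whole range, so dominated convergence applies. Table 1 collects the results.

Table 1: Leading terms in the example

| | $W>0$ | $W<0$ |
|---|---|---|
| $n\min Q_n$ | $-\tfrac32(W/2)^{4/3}n^{1/3}$ | $0$ |
| $(\Lambda_n,M_n)$ | $(1/3,\,1)$ | $(1/2,\,1)$ |
| $T_n$ | $6(W/2)^{1/3}/(n^{1/6}\log n)$ | $-2/(Wn^{1/2}\log n)$ |
| Posterior mean of $\vartheta_1$ | $6/\log n$ | $2/\log n$ |

Each column has limiting probability one half. So (1) holds with $(\beta_1,\beta_2)=(1/6,1)$, while the lower half of the quantiles shrinks at rate $n^{1/2}\log n$. The last row shows that a purely logarithmic rate can occur in a two-parameter model.

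Theorem 3(c) gives asymptotically exact intervals for $\theta$ at every level. Since $T_n>\theta$ in every sample, the basic rate-free interval of Kuchibhotla, Balakrishnan and Wasserman (2024), the convex hull of estimates from separate batches, never covers $\theta$ here.

## Appendix A. Mathematical appendix

**A.1. Preliminaries.** A *unit* is an analytic function without zeros. We use the following published results.

**(F1)** Globally subanalytic sets include the bounded subanalytic sets, and are closed under Boolean operations and projections. Each has a finite Whitney stratification into connected manifolds of the same class. A positive globally subanalytic function on $(0,1)$ is bounded below near zero by a power of its argument. If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^a\le\text{const}\cdot|f_2|$ for some $a>0$. See van den Dries and Miller (1996) and Bierstone and Milman (1988).

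**(F2)** A compact subanalytic set is the image of a compact analytic manifold under an analytic map (Bierstone and Milman, 1988, Theorem 0.1).

**(F3)** Take finitely many analytic functions on a real analytic manifold, and a relatively compact open subset $\mathcal W$. On each component, let $f$ be the product of those functions that do not vanish identically. There is a proper surjective analytic map $\rho:\mathcal N\to\mathcal W$ from a manifold, which is a diffeomorphism over $\{f\neq0\}$, with the following property. Each point of $\mathcal N$ is the origin of coordinates in which $f\circ\rho$, and hence each factor, is a monomial times a unit (Hironaka, 1964; Bierstone and Milman, 1997). If two functions and their difference have this form in the same coordinates, one of the two divides the other (Bierstone and Milman, 1988, Lemma 4.7).

**(F4)** The ring of germs of real analytic functions along a compact semianalytic set is Noetherian (Frisch, 1967).

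**(F5)** Global analytic sections span every fiber of an analytic vector bundle over a real analytic manifold (Cartan, 1957; Grauert, 1958).

Shrink $U$ to a small metric neighborhood of $\Theta$. Consider the real Hilbert space of square-integrable holomorphic vector functions on $U$ that are real at real points. By the central limit theorem in this space,

$$G_n=\sqrt n(\bar m_n-\mu)\xrightarrow{d}G,$$

with $G$ centered Gaussian. Let $\mathcal S_0$ be the linear span of the covariance eigenvectors with positive eigenvalues, and $\mathcal S$ its closure. Both $G_n$ and $G$ lie in $\mathcal S$ almost surely. On $\mathcal S\times\mathbb R^e$, "almost every" refers to the product of the law of $G$ and Lebesgue measure. We need two facts about null sets.

**(N1)** A Borel set is null if it meets every translate of some finite-dimensional subspace of $\mathcal S_0\times\mathbb R^e$ in a Lebesgue null set. To see this, enlarge the subspace to the product of $\mathbb R^e$ with the span of finitely many eigenvectors. Then use the independence of the coordinates of $G$ and Fubini's theorem.

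**(N2)** An analytic function on a ball of $\mathcal S$ either vanishes identically or has a null zero set. Indeed, in the second case, at each zero some mixed derivative $f$ along eigenvectors, possibly of order zero, satisfies $f=0$ and $\partial_if\ne0$ for some $i$. There are countably many sets $\{f=0,\partial_if\neq0\}$, and each is null by (N1).

We say that $I(t,x)$ has an *expansion with denominator $q$* on an open set if there are analytic functions $c_{ij}$ on that set such that, for every integer $\nu\ge0$ and every point $x_1$ of the set,

$$I(t,x)=\sum_{i=0}^{\nu}\sum_{j=0}^dc_{ij}(x)\,t^{i/q}\{\log(1/t)\}^j+o(t^{\nu/q})\quad\text{as }t\downarrow0,\ x\to x_1.\tag{4}$$

The joint limit matters, because $G_n$ approaches $G$ at an unspecified speed.

**A.2. Two lemmas.** Let $K$ be $\Theta$ or $\Theta\times\Theta$. An *operator over $K$* is a bounded linear map from $\mathcal S$ into the bounded holomorphic vector functions, real at real points, on a fixed complex neighborhood of $K$.

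**Lemma 1.** *For every operator $\mathcal L$ over $K$, there are $h_1,\dots,h_p\in\mathcal S_0$ and an operator $A=(A_1,\dots,A_p)$ over $K$ such that the $\mathcal Lh_i$ are linearly independent over $\mathbb R$ and, near $K$,*

$$\mathcal Lg=\sum_{i=1}^p(A_ig)\,\mathcal Lh_i\quad\text{for all }g\in\mathcal S,\qquad A_ih_j\equiv\delta_{ij}.$$

*Proof.* By (F4), the module generated by $\mathcal L\mathcal S$ has generators $\mathcal Lh_1,\dots,\mathcal Lh_p$ with $h_i\in\mathcal S$. We may take them linearly independent over $\mathbb R$.

Let $\mathcal H_\nu$ be the Hilbert space of square-integrable holomorphic functions, real at real points, on the $1/\nu$-neighborhood of $K$. For large $\nu$, the pairs $(g,a)$ with $\mathcal Lg=\sum a_i\mathcal Lh_i$ form a closed subspace of $\mathcal S\times\mathcal H_\nu^p$. The projections of these subspaces cover $\mathcal S$. By Baire's theorem and the open mapping theorem, one of the projections is onto. As the spaces are Hilbert, it has a bounded linear right inverse $g\mapsto(g,A^0g)$.

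Write $z\cdot h=\sum z_ih_i$. Choose continuous functionals with $\ell_i(h_j)=\delta_{ij}$, and put $A^1g=\ell(g)+A^0(g-\ell(g)\cdot h)$. On a smaller neighborhood, $A^1$ is an operator satisfying both identities.

Finally, replace each $h_j$ by a nearby $\tilde h_j\in\mathcal S_0$. Linear independence persists, and the matrix $H=(A^1\tilde h_1,\dots,A^1\tilde h_p)$ is uniformly close to the identity. The operator $A=H^{-1}A^1$ has the required properties for the $\tilde h_j$. ∎

The second lemma shows that one resolution serves almost every member of an infinite-dimensional family. Its last step is the classical Mellin transform argument (Atiyah, 1970; Jeanquartier, 1970).

**Lemma 2.** *Let $D\subset\mathbb R^e$ be a compact box, $F(s,\vartheta,w)$ analytic near $\{0\}\times\Theta\times D$, and $\bar k$ a positive integer. There is an integer $q_F$, depending only on these objects, with the following property.*

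*Let $\mathcal X\subset\mathcal S\times\mathbb R^{e'}$ be open. Let $w_x(s,\vartheta)\in D$ and $\kappa_x(s)>0$ be jointly analytic for $x\in\mathcal X$, $|s|<\delta$ and $\vartheta$ near $\Theta$. Suppose that*

*(a) at every point, the derivative of $w_x(s,\vartheta)$ in $x$ maps a fixed finite-dimensional subspace of $\mathcal S_0\times\mathbb R^{e'}$ onto $\mathbb R^e$;*

*(b) $F(s,\vartheta,w_x(s,\vartheta))\ge0$ for $s>0$ and $\vartheta\in\Theta$.*

*Then, for any Banach-valued $\varphi$ analytic near $\Theta$,*

$$\mathcal I(s,x)=\int_\Theta\varphi(\vartheta)\exp\{-\kappa_x(s)s^{-2\bar k}F(s,\vartheta,w_x(s,\vartheta))\}\,d\vartheta$$

*has an expansion with denominator $q_F$ near almost every point of $\mathcal X$.*

*Proof. Step 1: resolution.* Apply (F3) to $s$, $F$, $F-s^{2\bar k}$ and the $\pi_j$, on a neighborhood of $\{0\}\times\Theta\times D$. Regard these functions and the coordinates $(s,\vartheta,w)$ as functions on $\mathcal N$. Let $\Delta\subset\mathcal N$ be the zero set of the product in (F3). It is stratified by the number of local branches through a point. On the compact set $\rho^{-1}(\{0\}\times\Theta\times D)$, the monomials for $s$ involve finitely many positive exponents. Let $q_F$ be a common multiple of them.

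Where it is defined, put

$$\chi_x(u)=w(u)-w_x(s(u),\vartheta(u)),\qquad u\in\mathcal N.$$

By (a), the parametric form of Sard's theorem and (N1), almost every $x_0$ makes zero a regular value of $\chi_{x_0}$ on $\mathcal N\setminus\Delta$ and on each stratum of $\Delta$. The exceptional set is Borel because the strata are $\sigma$-compact.

Fix such an $x_0$. Then $\mathcal M=\chi_{x_0}^{-1}(0)$ is a manifold of dimension $d+1$. At each of its points, the coordinates defining $\Delta$ restrict to part of a coordinate system on $\mathcal M$. Our functions therefore keep their monomial form on $\mathcal M$. The set $\mathcal M_0=\mathcal M\cap\{s=0,\vartheta\in\Theta\}$ is compact, since $\rho$ is proper.

*Step 2: a parametrization for all $x$ near $x_0$.* The analytic vector fields tangent to $\Delta$ are the sections of a vector bundle. Where $\Delta=\{u_1\cdots u_l=0\}$, a frame is $u_1\partial_1,\dots,u_l\partial_l,\partial_{l+1},\dots$. The bundle map

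$$\xi\mapsto((\xi s)/s,\ \xi\chi_{x_0})\in\mathbb R\times\mathbb R^e$$

is onto at each point of $\mathcal M_0$. Indeed, in coordinates centered there, $u_i\partial_i$ maps to $(k_i,0)$, where $k_i$ is the exponent of $u_i$ in $s$, and some $k_i$ is positive. The remaining fields map onto $\mathbb R^e$ in the second component, by the choice of $x_0$.

By (F5), finitely many global sections span the bundle along $\mathcal M_0$. Their images form an analytic matrix $H$ of full row rank, with analytic right inverse $H'(HH')^{-1}$. So near $\mathcal M_0$ there are analytic fields $\xi_1,\dots,\xi_e$, tangent to $\Delta$, such that $\xi_is=0$ and $\xi_i\chi_{x_0}$ is the $i$-th unit vector.

Let $\Gamma(u,z)$ be the time-one flow of $\sum z_i\xi_i$ from $u\in\mathcal M$. Then $\chi_{x_0}(\Gamma(u,z))=z$. Thus $\Gamma$ is a diffeomorphism from a neighborhood of $\mathcal M_0\times\{0\}$ onto a neighborhood of $\mathcal M_0$ in $\mathcal N$, with inverse given by the reverse flow. It preserves $s$. It multiplies each nonzero resolved function $f$ by a positive unit, because $(\xi_if)/f$ is analytic.

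By the implicit function theorem, $\chi_x(\Gamma(u,z))=0$ has a unique small solution $z(u,x)$, analytic for $u$ near $\mathcal M_0$ and $x$ near $x_0$. Let $\vartheta_x(u)$ be the $\vartheta$-coordinate of $\Gamma(u,z(u,x))$. For small $\delta'$, put

$$\Omega=\{u\in\mathcal M\setminus\Delta:0<s(u)<\delta',\ \pi_j(u)\ge0\text{ for all }j\}.$$

For $x$ near $x_0$, the map $u\mapsto(s(u),\vartheta_x(u))$ is a diffeomorphism from $\Omega$ onto a subset of full measure in $(0,\delta')\times\Theta$. It is an injective local diffeomorphism because, off $\Delta$, $\rho$ identifies $\{\chi_x=0\}$ with an open part of the graph of $w_x$. The flow preserves the signs of the $\pi_j$. By properness, every preimage of the graph over $(0,\delta')\times\Theta$ lies near $\mathcal M_0$, and so is covered by the parametrization. The omitted points come from $\mathcal M\cap\Delta$, whose image is null.

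*Step 3: local integrals.* Cover $\mathcal M_0$ by finitely many small charts of $\mathcal M$ in which the resolved functions have monomial form and $s=\pm u^k$. The unit in $s$ has been absorbed into one coordinate. Take a smooth partition of unity near $\mathcal M_0$, and reduce $\delta'$ if necessary.

Apart from null sets and the bound $s<\delta'$, the set $\Omega$ is a union of orthants in each chart. Hence, on $(0,\delta')$, the measure $\mathcal I(s,x)ds$ is a finite sum of images, under $u\mapsto u^k$, of measures on $(0,1)^{d+1}$ with densities

$$\phi(u,x)=\phi_0(u)\,\phi_1(u,x)\exp\{-\phi_2(u,x)f(u)\},\qquad f=(F/s^{2\bar k})|_{\mathcal M}\ge0.$$

Here $\phi_0$ is a smooth cutoff vanishing near the faces $u_l=1$, and $\phi_2$ is a positive unit. The factor $\phi_1$ is $\varphi(\vartheta_x(u))$ times the absolute Jacobian. It is analytic up to the boundary of the orthant, since the Jacobian has constant sign inside it.

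By the last statement of (F3), either $f$ or $1/f$ is analytic on the chart. Also, $\phi_1$ and $\phi_2$ extend holomorphically to a complex ball of values of $x$, on which $\operatorname{Re}\phi_2$ is bounded away from zero. Every derivative of $v\mapsto e^{-\phi_2/v}$ is then bounded on $v>0$. Consequently, each $u$-derivative of $\phi$ is bounded, and holomorphic in $x$, on this one ball.

*Step 4: expansion.* Let $j(s,x)$ be the density of one image measure. Integrating by parts $\nu\ge2$ times in each variable with $k_l>0$ gives

$$\int_0^1s^\lambda j(s,x)\,ds=\prod_{l:k_l>0}\prod_{i=1}^\nu\frac{-1}{k_l\lambda+i}\int u^{\lambda k}\Big(\prod_{l:k_l>0}u_l^\nu\partial_l^\nu\Big)\phi(u,x)\,du.$$

The last integral is bounded and holomorphic in $(\lambda,x)$ for $\operatorname{Re}\lambda>-\nu/\max_l k_l$. In that half-plane, the right side has poles of order at most $d+1$, located at the points $-i/k_l$. It is $O(|\operatorname{Im}\lambda|^{-2})$ at infinity, uniformly in $x$.

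Apply Mellin inversion and move the contour to the left. The residues give terms $s^{i/k_l-1}\{\log(1/s)\}^{j'}$ with $j'\le d$ and coefficients analytic in $x$. The remainder is uniform in $x$, and is of arbitrarily high order when $\nu$ is large. Sum over the orthants and charts. The result holds for all small $s$, by continuity of $\mathcal I$ and of the inversion integrals. The negative powers cancel because $\mathcal I$ is bounded. ∎

**A.3. Expansion of the posterior integrals.** Define

$$Q(t,g,\vartheta)=\Phi(\vartheta,\mu(\vartheta)+tg(\vartheta)),\qquad V(t,g)=\min_{\vartheta\in\Theta}Q(t,g,\vartheta),$$

$$I_\varphi(t,g)=\int_\Theta\varphi(\vartheta)\exp\{-t^{-2}[Q(t,g,\vartheta)-V(t,g)]\}\,d\vartheta.$$

**Proposition.** *There is an integer $q_0$ such that, for every Banach-valued $\varphi$ analytic near $\Theta$, the function $I_\varphi$ has an expansion with denominator $q_0$ near almost every $g\in\mathcal S$.*

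*Proof.* The function $Q$ is unchanged under $(t,g)\mapsto(\lambda t,g/\lambda)$, and (N1) and (N2) also hold for the law of $G/\lambda$. It therefore suffices to treat $\|g\|<1$, with $t^{-2}$ replaced by $\kappa t^{-2}$ for an arbitrary constant $\kappa>0$. The integer $q_0$ found below depends on neither $\kappa$ nor the scaling of the law. Since $\mathcal S$ is separable, we may discard null sets locally.

*Step 1: a finite-dimensional set of critical points.* Fix a Whitney stratification of $\Theta$. Call $\vartheta$ *critical* for a function if its gradient is orthogonal to the stratum through $\vartheta$. By Whitney's condition (a), this is a closed condition on the point and the gradient. Minimizers are critical. An analytic function has finitely many critical values, since by (F1) its critical set within each stratum is a finite union of connected manifolds, on each of which it is constant.

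Apply Lemma 1 to $\mathcal Lg=(g,\nabla g)$. For $a=Ag(\vartheta)$, the functions $g$ and $a\cdot h$ have the same value and gradient at $\vartheta$. Choose $R$ larger than the norm of $A$, and $t_0$ small. The set

$$\{(t,a,\vartheta)\in[0,t_0]\times[-R,R]^p\times\Theta:\ \vartheta\text{ is critical for }Q(t,a\cdot h,\cdot)\}$$

is compact and subanalytic. By (F2), it is the image of a compact manifold under an analytic map $u\mapsto(t(u),a^*(u),\vartheta^*(u))$. Discard the components on which $t\equiv0$, and apply (F3) to $t$.

We can now cover $\{t=0\}$ by finitely many coordinate cubes $(-1,1)^N$, whose coordinates extend beyond the closed cubes, and on which $t$ is $u^k$ times a unit. Since $t\ge0$, the exponents are even and the unit is positive. None of these choices depends on $g$. Put

$$\zeta_g(u)=a^*(u)-Ag(\vartheta^*(u)),\qquad v(u)=Q(t(u),a^*(u)\cdot h,\vartheta^*(u)).$$

For $0<t\le t_0$, the critical values of $Q(t,g,\cdot)$ are exactly the numbers $v(u)$ with $t(u)=t$ and $\zeta_g(u)=0$.

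*Step 2: the minimum.* We have $\zeta_{g+z\cdot h}=\zeta_g-z$. By Sard's theorem and (N1), almost every $g_0$ makes zero a regular value of $\zeta_{g_0}$ on every coordinate subspace of every cube. Fix such a $g_0$, and a point $u^0$ with $t(u^0)=0$ and $\zeta_{g_0}(u^0)=0$.

Let $J=\{l:k_l>0,\ u_l^0=0\}$ and $\bar k=\sum_{l\in J}k_l$. Write $u=(u_J,y)$. Split $y=(y',y'')$ so that $\partial\zeta_{g_0}/\partial y'$ is invertible at $u^0$. Near $(u^0,g_0)$, the equation $\zeta_g(u)=0$ then determines $y'$ analytically from $u_J$ and $x=(g,y'')$.

For a sign vector $\sigma\in\{-1,1\}^J$, set $u_J=\sigma s$ and denote the resulting solution by $y(s,x)$. Along this curve,

$$t=s^{\bar k}\omega(s,x)\tag{5}$$

for a positive unit $\omega$. Hence $s$ equals $t^{1/\bar k}$ times a positive unit in $(t^{1/\bar k},x)$.

For small $t$, these curves capture all critical values arising near $u^0$. To see this, absorb $t/u_J^{k_J}$ into one coordinate of $u_J$, so that $t=\tilde u_J^{k_J}$. The variables $(\tilde u_J,y'',\zeta_g(u),g)$ are local coordinates. In a small box of these coordinates, the solutions with given $g$, given $t>0$ and given signs $\sigma$ form a connected set, since they form a convex set in $(\log|\tilde u_J|,y'')$. The function $v$ takes finitely many values on this set, so it is constant there.

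Each $\sigma$ therefore contributes one critical value, $v(\sigma s,y(s,x))$. As a function of $(t^{1/\bar k},g,y'')$, it is analytic and does not depend on $y''$. We call it a *branch*.

By compactness, finitely many points $u^0$ account for all solutions when $(t,g)$ is near $(0,g_0)$. So, for $g$ in a ball about $g_0$ and small $t$, $V$ is the minimum of finitely many branches, all analytic in $g$ and a common root of $t$. The difference of two distinct branches has a first Taylor coefficient in this root that is not identically zero in $g$. By (N2), that coefficient is nonzero almost everywhere. Thus almost every point of the ball has a neighborhood on which $V$ equals a single branch for all small $t$. We work on such a neighborhood.

*Step 3: a nonrandom model for $Q-V$.* Apply Lemma 1 over $\Theta\times\Theta$ to

$$\mathcal L'g(\vartheta^*,\vartheta)=g(\vartheta)-Ag(\vartheta^*)\cdot h(\vartheta),$$

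obtaining $h_1',\dots,h'_{p'}$ and $A'$. Since $\mathcal L'h_i=0$ and the $\mathcal L'h_j'$ are linearly independent, the $h_i$ and $h'_j$ are jointly linearly independent. Choose functionals with $\ell_i(h_j)=\delta_{ij}$ and $\ell_i(h_j')=0$, and replace $A'g$ by $A'(g-\ell(g)\cdot h)$. This preserves the identities of Lemma 1 and gives $A'h_i=0$. Therefore, at every $(\vartheta^*,\vartheta)$, the map

$$g\mapsto\big(Ag(\vartheta^*),\,A'g(\vartheta^*,\vartheta)\big)\tag{6}$$

sends $E=\operatorname{span}(h,h')$ onto $\mathbb R^{p+p'}$, because its matrix is block triangular with identity diagonal blocks.

With $u=(\sigma s,y)$ and $w=(y,a')$, define

$$F(s,\vartheta,w)=\Phi\Big(\vartheta,\ \mu(\vartheta)+t(u)\big[a^*(u)\cdot h(\vartheta)+a'\cdot\mathcal L'h'(\vartheta^*(u),\vartheta)\big]\Big)-v(u).$$

Let $D=[-1,1]^{N-|J|}\times[-R',R']^{p'}$, where $R'$ exceeds the norm of $A'$. Then $F$ is analytic near $\{0\}\times\Theta\times D$. It depends only on the cube, on $J$ and on $\sigma$, so only finitely many functions $F$ occur.

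Put

$$w_x(s,\vartheta)=\big(y(s,x),\ A'g(\vartheta^*(\sigma s,y(s,x)),\vartheta)\big).$$

Since $\zeta_g=0$ along the curve, substituting $w_x$ turns the square bracket into $g(\vartheta)$. With $t$ given by (5), we obtain

$$F(s,\vartheta,w_x(s,\vartheta))=Q(t,g,\vartheta)-V(t,g)\ge0\qquad(s>0\text{ small},\ \vartheta\in\Theta).$$

This is condition (b) of Lemma 2.

For condition (a), fix $(s,\vartheta)$. The variable $x$ parametrizes the manifold $\{(g,y):\zeta_g(\sigma s,y)=0\}$. Its tangent vectors $(\dot g,\dot y)$ are characterized by $A\dot g(\vartheta^*)=(\partial_y\zeta_g)\dot y$. Given any $\dot y$, (6) lets us choose $\dot g\in E$ that satisfies this equation and gives $A'\dot g(\vartheta^*,\vartheta)$ any prescribed value. So the derivative of $w_x$ along $E$ and $y''$ is onto.

*Step 4: conclusion.* Apply Lemma 2 with $\kappa_x(s)=\kappa\,\omega(s,x)^{-2}$. By Fubini's theorem, for almost every $g$ there is a $y''$ such that the expansion in $s$ holds near $(g,y'')$. Fix this $y''$, substitute the expression for $s$ following (5), and expand the powers and the logarithm of the unit. This gives (4) with denominator $\bar kq_F$. Let $q_0$ be a common multiple of these finitely many integers. ∎

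**A.4. Proof of Theorem 1.** We have $Z_n\exp(n\min Q_n)=I_\pi(n^{-1/2},G_n)$.

We first bound $I_\pi$ from below. For $\vartheta\in\Theta$ and $\varepsilon\in(0,1)$, consider the balls contained in $\Theta$ and in the $\varepsilon$-ball about $\vartheta$. Take the supremum of those $r$ for which such a ball of radius $r$ satisfies $\pi\ge r$ throughout. The infimum of this quantity over $\vartheta$ is positive, by Assumption (ii) and compactness. It is globally subanalytic in $\varepsilon$. By (F1), every $\varepsilon$-ball centered in $\Theta$ therefore has prior mass at least a fixed power of $\varepsilon$, for small $\varepsilon$.

For bounded $g$ and small $t$, $Q$ is uniformly Lipschitz in $\vartheta$. Integrating over the $t^2$-ball about a minimizer gives

$$I_\pi(t,g)\ge\text{const}\cdot t^a,\tag{7}$$

where $a$ does not depend on $g$.

Take a ball on which (4) holds for $I_\pi$. Order the terms by increasing $i$, and then by decreasing $j$. By (7), there is a first coefficient $c_{i_0j_0}$ that is not identically zero, and $i_0\le aq_0$. By (N2), its zero set is null. At any other point $g_1$ of the ball,

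$$n^{i_0/(2q_0)}(\log n)^{-j_0}I_\pi(n^{-1/2},g)\to2^{-j_0}c_{i_0j_0}(g_1)>0\quad\text{as }n\to\infty,\ g\to g_1.$$

Leading terms are unique, so $(\Lambda(g_1),M(g_1))=(i_0/(2q_0),j_0)$ is well defined. It is locally constant on an open set of full measure, and takes finitely many values. Extend it by a constant elsewhere, and let $(\Lambda_n,M_n)=(\Lambda(G_n),M(G_n))$. The extended continuous mapping theorem completes the proof. ∎

**A.5. Proof of Theorem 2.** Write $T_n=T(n^{-1/2},G_n)$, where $T=\Psi(I_{\psi\pi}/I_\pi)$. Work near a point $g_1$ at which both integrals have expansions and $c_{i_0j_0}(g_1)>0$. Almost every point has this property. Since $\|I_{\psi\pi}\|\le\text{const}\cdot I_\pi$, the expansion of $I_{\psi\pi}$ has no term preceding $(i_0,j_0)$.

Put $\ell=1/\log(1/t)$ and $\varepsilon=t^{1/q_0}\ell^{-d}$. After division by $t^{i_0/q_0}\ell^{-j_0}$, both integrals become asymptotic power series in $\varepsilon$. Their coefficients are polynomial in $\ell$ and analytic in $g$. The constant term of the denominator is positive at $(\ell,g)=(0,g_1)$. The ratio of the constant terms there is a limit of posterior means, so it lies in the closed convex hull of $\psi(\Theta)$. Taylor's theorem now gives, for every $\nu$,

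$$T(t,g)-\theta=\sum_{i=0}^\nu a_i(\ell,g)\varepsilon^i+O(\varepsilon^{\nu+1}),$$

locally uniformly in $g$. All the $a_i$ are analytic on one product of an interval about zero and a ball about $g_1$.

If every $a_i$ vanishes identically, set $B(g)=\infty$ and $C(g)=1$ on this ball. Otherwise, write the first nonzero one as $a_i=\ell^j\{c(g)+O(\ell)\}$, with $j\ge0$ and $c\not\equiv0$. Off the null set $\{c=0\}$, set

$$B(g)=(i/(2q_0),\ j-di),\qquad C(g)=2^{j-di}c(g).$$

Then $\tau_n(B(g))\{T(n^{-1/2},g_n)-\theta\}\to C(g)$ whenever $g_n\to g$.

As in Section A.4, $B(\cdot)$ is well defined and locally constant on an open set of full measure. Set it to $\infty$ elsewhere. Let $q=2q_0$ and $B_n=B(G_n)$. Let $C_n=\tau_n(B_n)(T_n-\theta)$ if $B_n\neq\infty$, and $C_n=1$ otherwise. The extended continuous mapping theorem gives (a).

If $P(B=\infty)=1$, the first alternative of (b) holds. Otherwise, let $\beta$ be the least element of $\mathcal R_q$ with $P(B=\beta)>0$. Then (a) gives (1) with $L=C\,\mathbb I\{B=\beta\}$.

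For (c), restrict $g$ to a bounded set, so that $|Q(t,g,\cdot)-Q_0|\le ct$ for some $c>0$. Outside $\{Q_0-\min Q_0\le3ct\}$, we have $Q-V\ge ct$. By (7), this region has posterior mass $O(t^{-a}e^{-c/t})$. On the remaining region, (F1) gives $\operatorname{dist}(\vartheta,\Theta_0)=O(t^{2\delta})$ for a fixed $\delta>0$. Since $\psi$ and $\Psi$ are locally Lipschitz, $T(t,g)-\theta=O(t^{2\delta})$. The claim follows from $\|G_n\|=O_p(1)$. ∎

**A.6. Proof of Theorem 3.** By Theorem 2(a), for every $\beta\in\mathcal R_q$, the variable $\tau_n(\beta)|T_n-\theta|$ converges in distribution on $[0,\infty]$. Its limit $Y_\beta$ equals $\infty$, $|C|$ or $0$ according as $B<\beta$, $B=\beta$ or $B>\beta$.

For all but countably many $\alpha<1-p_\infty$, there is a $\beta$ such that $P(B<\beta)<\alpha<P(B\le\beta)$ and $Y_\beta$ has a unique $(1-\alpha)$-quantile $y_\alpha\in(0,\infty)$. Call these levels regular. At a regular level, $\tau_n(\beta)r_n(\alpha)\to y_\alpha$.

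Let $b\in\{b_1,b_2\}$. At each point, the empirical distribution function of $\tau_b(\beta)|T_{b,s}-\theta|$ is a U-statistic with variance at most $b/n$. Since $b=n^{o(1)}$, Theorem 2(c) gives $\tau_b(\beta)|T_n-\theta|\xrightarrow{p}0$. Hence $\tau_b(\beta)\tilde r_b(\alpha)\xrightarrow{p}y_\alpha$, and

$$\log\frac{\tilde r_{b_1}(\alpha)}{\tilde r_{b_2}(\alpha)}=\beta_1\log\frac{b_2}{b_1}+\beta_2\log\frac{\log b_2}{\log b_1}+o_p(1).$$

The unrounded estimate of $\beta_1$ thus has error $O_p(\log\log n/\log b_2)$. For large $n$, $\beta_1$ is an admissible fraction, and every other admissible fraction is at least $1/(q\sqrt{\log b_2})$ away from it. So $\hat\beta_1=\beta_1$, and then $\hat\beta_2=\beta_2$, with probability approaching one. This proves (a).

By (a) and Fubini's theorem, the set of $a<1-p_\infty$ at which $\hat r_n(a)$ and $r_n(a)$ differ by a factor exceeding $1+\epsilon$ has Lebesgue measure $o_p(1)$. The function $r_n$ is nonincreasing. Hence, for $\alpha<\alpha'<1-p_\infty$,

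$$P\{(1+\epsilon)r_n^*(\alpha)\ge r_n(\alpha')\}\to1.\tag{8}$$

Since $P\{|T_n-\theta|\le r_n(\alpha')\}\ge1-\alpha'$, letting $\alpha'\downarrow\alpha$ proves (b).

If $p_\infty=0$, the same argument gives, for $0<\alpha''<\alpha$,

$$P\{r_n^*(\alpha)\le(1+\epsilon)r_n(\alpha'')\}\to1.\tag{9}$$

If also $C$ has no atoms, then at each regular level $a$ the limits of $P\{|T_n-\theta|\le(1+\epsilon)^{\pm1}r_n(a)\}$ tend to $1-a$ as $\epsilon\downarrow0$. Apply this to (8) and (9), and let $\alpha'$ and $\alpha''$ approach $\alpha$ through regular levels. This proves (c). ∎
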